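# Which Gaussian Relay Networks Allow Linear Relaying to Within a Fixed Number of Bits of Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for each network graph, the worst-case loss caused by restricting the relays of a Gaussian network to strictly causal linear operations. Nodes are full-duplex and have one antenna, noises are independent, each of the $N$ relays lies on a simple source–destination path, and the worst case is over all complex gains on the directed edges. The loss is exactly $\log_2(N+1)$ bits/sec/Hz if the graph is a cascade of single links and three-node relay channels, and it is unbounded otherwise. In particular, a first-order relay filter achieves the capacity of the three-node channel to within 1 bit/sec/Hz, and no linear relay has a better worst-case gap.

## I. Introduction

The capacity of Gaussian relay networks is unknown in general, so relaying schemes are often compared by their largest gap to capacity over all channel gains. For the three-node relay channel, the decode-and-forward (DF) scheme of [1] was shown in [2] to have a gap of at most 1 bit/sec/Hz. In [3], Chang, Chung and Lee proved the same for compress-and-forward (CF). They also proved that an amplify-and-forward (AF) relay, which either scales its previous observation or stays silent, has a gap of at most 2 bits/sec/Hz. To our knowledge, this is the best published guarantee for a linear relay.

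General linear relaying was introduced in [4]. Time-invariant filters were optimized numerically in [5], their capacity without strict causality was studied in [6], and the energy per bit of linear relaying was studied in [7]. Beyond the standard three-node channel, the evidence on AF is mixed. Bursty AF has a bounded gap on diamond networks with symmetric gains [8]. With general gains, scalar AF has an unbounded gap on the diamond [2] and can lose about half of the capacity [9]. Single-tap AF also has an unbounded gap on the three-node channel if the noises are correlated [10].

In this paper, we ask which other networks have the property found in [3], and what the exact price of linear relays is on those networks. We first lower the two-bit gap to one bit by feeding the output of the AF relay back to its input. We then show that every cascade of links and three-node channels with $N$ relays has a worst-case gap of exactly $\log_2(N+1)$. Finally, we show that on every other graph there are gains for which all linear relays, including time-varying ones with unlimited memory, lose asymptotically at least half of the capacity. Apart from the single link, the channel of [3] is therefore the only building block with this property.

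Section II gives the model and the precise statement. The one-bit scheme is developed in Section III and extended to cascades in Section IV. Section V treats all remaining graphs.

## II. Gaussian Relay Network

We consider a finite directed graph with a source $s$, a destination $d$ and $N$ full-duplex relays. It has no self-loops or parallel edges, no edge enters $s$ or leaves $d$, and every node lies on a simple path from $s$ to $d$. Node $j\ne s$ receives the scalar signal

$$Y_j=\sum_{i\to j}h_{ji}X_i+Z_j ,$$

where the noises $Z_j\sim\mathcal{CN}(0,1)$ are independent across nodes and time. The gains are complex constants known to all nodes. They may be zero, and opposite edges have unrelated gains. Transmit powers are absorbed into the gains, so a block $\mathbf x_i$ of length $n$ must satisfy $\mathbb E\|\mathbf x_i\|^2\le n$.

Let $C$ be the capacity with arbitrary strictly causal relays, and let $C^+$ be the cut-set bound. As in [4], let $C_L$ be the capacity when each relay sends $\mathbf x_j=D_j\mathbf y_j$ for a strictly lower triangular $n\times n$ matrix $D_j$. The encoder and decoder are unrestricted. Thus $C_L\le C\le C^+$.

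We call the graph a *chain* if it consists of a path $s=v_0\to v_1\to\cdots\to v_{N+1}=d$ and a possibly empty set of edges $v_i\to v_{i+2}$, no two of which have consecutive indices $i$. Equivalently, it is a cascade of links and three-node relay channels. Our result is that, for every graph in this model,

$$\sup_h\,(C-C_L)=\sup_h\,(C^+-C_L)=\begin{cases}\log_2(N+1)&\text{for a chain},\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

For the three-node channel, we number the source, relay and destination $1,2,3$ and write $a=|h_{31}|^2$, $b=|h_{32}|^2$, $c=|h_{21}|^2$. From [1] and [3, Secs. II and III-B], its cut-set bound is $C^+=\log_2(1+f(b))$, where

$$f(b)=\begin{cases}\dfrac{\big(\sqrt{a(a+c-b)}+\sqrt{bc}\,\big)^2}{a+c},&b<c,\\[2mm] a+c,&b\ge c.\end{cases}\tag{2}$$

## III. Relay Channel Capacity to Within One Bit: Recursive AF Relaying Scheme

Let $\zeta=e^{-\mathrm j\omega}$ denote the unit delay, and let $\langle\cdot\rangle$ denote the average over $\omega\in[0,2\pi]$. The source uses a Gaussian codebook with power spectrum $S(\omega)$. The relay applies a stable, strictly causal filter $e^{\mathrm j\theta}G/\sqrt b$, where $\theta=\angle h_{31}-\angle h_{32}-\angle h_{21}$. The power constraints are met if

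$$\langle S\rangle=1,\qquad \langle |G|^2(cS+1)\rangle\le b.\tag{3}$$

The destination sees a Gaussian intersymbol interference channel. Define

$$\gamma=\frac{|\sqrt a+\sqrt c\,G|^2}{1+|G|^2},\qquad \varepsilon=\frac1{1+S\gamma}.$$

Then the rate $-\langle\log_2\varepsilon\rangle$ is achievable [11], [5, Sec. III]. By Jensen's inequality, it is at least $-\log_2\langle\varepsilon\rangle$.

For all $a,b,c$, we will find a positive rational spectrum $S$ and a filter $G$ of order at most one that satisfy (3) and

$$\langle\varepsilon\rangle\le\frac{2}{1+f(b)}.\tag{4}$$

This implies a gap of at most one bit. We prove the stronger statement (4) because it is the form that extends to cascades.

Two situations are immediate, both with $S=1$.

- If $c\le a$ or $b=0$, the relay stays silent. Then $\varepsilon=1/(1+a)$ and $f(b)\le 2a$.
- If $a=0$, we take $G=\sqrt{b/(c+1)}\,\zeta$. Then $\varepsilon=\frac{1+b+c}{(1+b)(1+c)}\le\frac1{1+b}+\frac1{1+c}$ and $f(b)=\min\{b,c\}$.

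From now on, $0<a<c$ and $b>0$.

We first construct the relay filter. For a parameter $m>0$, define $g$, $p\in(0,1)$ and $G$ by

$$g=\frac{a+cm}{1+m},\qquad \frac{1-p^2}{p^2}=\frac{(g-a)^2}{acm},\qquad G=\frac{\sqrt{m(1-p^2)}\;\zeta}{1+p\zeta}.\tag{5}$$

In the time domain, the relay sends $X_{2,i}=-pX_{2,i-1}+\kappa Y_{2,i-1}$ for a constant $\kappa$. Like the AF relay, it has one delay element. We have $\langle|G|^2\rangle=m$, and the identity

$$2p\,\mathrm{Re}\frac{\zeta}{1+p\zeta}=1-\frac{1-p^2}{|1+p\zeta|^2}$$

gives $2\sqrt{ac}\,\mathrm{Re}\,G=(g-a)(1-|G|^2/m)$. Since $(g-a)/m=c-g$, it follows that $|\sqrt a+\sqrt c\,G|^2=g(1+|G|^2)$. Hence

$$\gamma(\omega)=g\quad\text{for all }\omega.\tag{6}$$

A similar flattening by a first-order filter is familiar from Gaussian feedback coding [12].

With a white source and full relay power, $g=\frac{a(c+1)+bc}{b+c+1}$. This is the frequency average of the signal-to-noise ratio (SNR) of the AF scheme in [3], so the recursion removes the spectral dips of that scheme at no cost. It is not quite enough for one bit. For $(a,b,c)=T\cdot(1,2,4)$ and $T\to\infty$, we get $g/T\to2$, whereas $f(b)/T>4.15$.

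We therefore also move source power away from the frequencies at which the relay gain is large. For a parameter $k\ge1$, let

$$\delta=\frac{(k-1)(1-p^2)}{2p},\qquad \tau=p-\delta,\qquad r=\frac{\delta^2}{k(1-p^2)}.$$

Then $1-\tau^2=k(1-p^2)(1-r)$. Provided that $r<1$, we have $|\tau|<1$ and may take

$$S=(1-r)\frac{|1+p\zeta|^2}{|1+\tau\zeta|^2}.$$

By Parseval's identity, $\langle|1+\tau\zeta|^{-2}\rangle=1/(1-\tau^2)$ and $\langle|1+p\zeta|^2/|1+\tau\zeta|^2\rangle=1+\delta^2/(1-\tau^2)$. The second formula also holds with $p$ and $\tau$ exchanged. Therefore

$$\langle S\rangle=1,\qquad \langle|G|^2S\rangle=\frac mk,\qquad \langle 1/S\rangle=\frac{1+kr}{1-r}.$$

With $\beta\triangleq cm/k$, the relay constraint in (3) becomes $\beta+m\le b$. By (6), $\varepsilon$ is a concave function of $1/S$, so

$$\langle\varepsilon\rangle\le\frac1{1+\sigma},\qquad \sigma\triangleq g\,\frac{1-r}{1+kr}.\tag{7}$$

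It is convenient to describe the scheme by $\beta>0$ and a parameter $t\in[0,c-a)$, setting

$$k=1+\frac{t(\beta+c)}{\beta(c-a-t)},\qquad m=\frac{k\beta}{c}.\tag{8}$$

Equivalently, $t=(k-1)\beta(c-a)/(c+k\beta)$. Substitution into the definitions of $g$ and $r$ gives

$$g=\frac{c(a+\beta+t)}{\beta+c},\qquad r=\frac{t^2}{4a\beta}.\tag{9}$$

We now choose $t$ as a function of $\beta\in(0,c]$. Let

$$A=\sqrt{\frac ac},\qquad B=\sqrt{\frac{\beta}{a+c-\beta}},\qquad\lambda=\frac{c}{1+B^2}.$$

Then $AB\le1$ and

$$a=\lambda A^2(1+B^2),\qquad \beta=\lambda B^2(1+A^2),\qquad f(\beta)=\lambda(A+B)^2 .$$

Define

$$t_0=\lambda A(1-AB)(B-A),\qquad U=\lambda^2(1-AB)^2(B^2-A^2).$$

Expanding both sides verifies the identities

$$a+\beta+t_0=\lambda B(A+B)(1+A^2),\tag{10}$$

$$(\beta+c)f(\beta)=2c(a+\beta+t_0)-U.\tag{11}$$

Differentiating $f(\beta)$ and $\beta$ with respect to $B$, we also obtain

$$f'(\beta)=\frac{(1+A/B)(1-AB)}{1+A^2},\qquad mf'(\beta)=\frac{kB(A+B)(1-AB)}{1+B^2}.\tag{12}$$

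Thus $f'$ decreases and vanishes at $\beta=c$. Since $f$ is constant beyond $c$, it is concave on $(0,\infty)$.

We take $t=\max\{t_0,0\}$. We claim that this choice satisfies $t<c-a$ and $r<1$, and that

$$2\sigma\ge f(\beta),\qquad mf'(\beta)\le1.\tag{13}$$

We prove this for $\beta\le a$ and then for $\beta>a$.

### A. The case of $0<\beta\le a$ ($B\le A$)

Here $t=0$, $k=1$ and $r=0$. From (7), (9) and (11),

$$\begin{aligned}(\beta+c)\big(2\sigma-f(\beta)\big)&=U-2ct_0\\&=\lambda^2(1-AB)(A-B)\big[2A(1+B^2)-(1-AB)(A+B)\big].\end{aligned}$$

The bracket is at least $2A-(A+B)\ge0$, which gives the first inequality in (13). The second follows from (12), because $(B^2+AB)(1-AB)\le B^2+\tfrac14$.

### B. The case of $a<\beta\le c$ ($A<B$)

Here $t=t_0$ and $U\ge0$. Let $\nu=A/B\in(0,1)$. The choice is admissible, since

$$c-a-t=\lambda(1+B^2-AB-A^3B)>(1-AB)c\ge0\tag{14}$$

and

$$r=\frac{(1-AB)^2(1-\nu)^2}{4(1+A^2)(1+B^2)}<1.\tag{15}$$

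From (8), (14) and $\lambda B^2\le\beta\le c$,

$$k-1\le\frac{\lambda A(B-A)(\beta+c)}{\beta c}\le2\nu(1-\nu).\tag{16}$$

Let $M=2c(a+\beta+t)$. By (10) and (15), $Mr=(1-\nu)U/2$. By (16), $1+k\le2(1+\nu)$. Hence

$$2(\beta+c)\sigma=M\frac{1-r}{1+kr}\ge M-(1+k)Mr\ge M-(1-\nu^2)U\ge M-U .$$

By (11), this is the first inequality in (13). For the second, (16) gives $k(1+\nu)\le1+3\nu$, so

$$kB(A+B)(1-AB)\le(B^2+3AB)(1-AB)\le B^2+\tfrac34 .$$

Together with (12), this completes the proof of (13).

It remains to select $\beta$. The relay power $\beta+m$ is continuous in $\beta\in(0,c]$, tends to $0$ as $\beta\to0$, and equals $c+1$ at $\beta=c$. If $b\le c+1$, we choose $\beta$ with $\beta+m=b$. Otherwise we choose $\beta=c$. In both cases (3) holds and $f(b)=f(\beta+m)$. Concavity and (13) now give

$$1+f(b)\le1+f(\beta)+mf'(\beta)\le2(1+\sigma).$$

With (7), this proves (4). The scheme is therefore within 1 bit/sec/Hz of the cut-set bound for all channel gains.

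## IV. Chain Capacity to Within $\log_2(N+1)$ Bits: Cascaded Scheme

We split a chain into its consecutive blocks, each a link or a three-node channel. Block $\ell$ contains $n_\ell\in\{1,2\}$ edges of the path, and $\sum_\ell n_\ell=N+1$. Let $C_\ell^+$ be its cut-set bound. A cut of a block extends to a cut of the chain with the same crossing edges, so $C^+\le C_\ell^+$.

Each block has a positive rational input spectrum $S_\ell$ and a function $\varepsilon_\ell$ with

$$\langle\varepsilon_\ell\rangle\le n_\ell\,2^{-C^+_\ell}.\tag{17}$$

For a three-node block, this is (4). For a link with gain $h$, we take $S_\ell=1$ and $\varepsilon_\ell=1/(1+|h|^2)$.

The relay joining blocks $\ell-1$ and $\ell$ receives a process with a bounded rational spectrum $S_Y\ge1$. By spectral factorization, there is a stable causal filter $F$ with $|F|^2=S_\ell/S_Y$. This relay applies $\zeta F$, which is strictly causal. Its output has spectrum $S_\ell$ and hence unit power.

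At each frequency, a fraction $1-\varepsilon_\ell$ of the output power of block $\ell$ comes from its input. The rest is noise independent of everything upstream. The fraction of the power at $d$ that comes from the source is therefore

$$1-\varepsilon\triangleq\prod_\ell(1-\varepsilon_\ell)\ge1-\sum_\ell\varepsilon_\ell .$$

By (17), $\langle\varepsilon\rangle\le(N+1)2^{-C^+}$, and so

$$C_L\ge-\langle\log_2\varepsilon\rangle\ge C^+-\log_2(N+1).\tag{18}$$

The same filters also work without any coding. If a white unit-variance Gaussian source is shaped to the spectrum $S_1$ and sent at one sample per channel use, a Wiener smoother at $d$ has mean squared error $\langle\varepsilon\rangle$. This is within a factor $N+1$ of the cut-set lower bound $2^{-C^+}$ on the distortion.

To show that (18) cannot be improved, we derive an upper bound on $C_L$ that holds on any graph. It is in the spirit of Elias's analysis of linear networks of Gaussian channels [13] and of the scalar AF bound in [9].

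Fix the relay matrices, and stack all noises into a vector $\mathbf z$. By strict causality, $\mathbf x_s$ and $\mathbf z$ determine all signals uniquely, and $\mathbf y_d=H\mathbf x_s+V\mathbf z$ with $VV^\dagger\succeq I$. Let $K=\mathbb E[\mathbf x_s\mathbf x_s^\dagger]$. Fano's inequality and the maximum entropy property of the Gaussian distribution show that an achievable rate $R$ satisfies

$$nR\le\log_2\det(I+J)+o(n),\qquad J=K^{1/2}H^\dagger(VV^\dagger)^{-1}HK^{1/2}.\tag{19}$$

We have $\operatorname{tr}J=\mathbb E\,\Phi(\mathbf x_s)$, where the least-norm formula gives

$$\Phi(\boldsymbol\xi)\triangleq\boldsymbol\xi^\dagger H^\dagger(VV^\dagger)^{-1}H\boldsymbol\xi=\min\{\|\mathbf z\|^2:H\boldsymbol\xi+V\mathbf z=0\}.\tag{20}$$

Thus any noise pattern that cancels the input at the destination yields an upper bound.

Let $\mathbf x_i^0$ and $\mathbf y_i^0$ be the signals produced by $\mathbf x_s$ when $\mathbf z=0$. The noise has zero mean and is independent of $\mathbf x_s$, so $\mathbb E\|\mathbf x_i^0\|^2\le n$. Take real numbers $\phi_i$ with $\phi_s=1$ and $\phi_d=0$, and set

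$$\mathbf z_j=\sum_{i\to j}(\phi_j-\phi_i)h_{ji}\mathbf x_i^0 .$$

Then $\mathbf x_j=\phi_j\mathbf x_j^0$ and $\mathbf y_j=\phi_j\mathbf y_j^0$ solve the network equations, so $\mathbf y_d=0$. We insert this pattern into (20), apply Minkowski's inequality, and use $\det(I+J)\le(1+\operatorname{tr}J/n)^n$. The result is

$$C_L\le\log_2\Big(1+\sum_j\Big(\sum_{i\to j}|\phi_i-\phi_j|\,|h_{ji}|\Big)^2\Big).\tag{21}$$

Now give every path edge of a chain the SNR $|h|^2=T$, and give the other edges zero gain. DF achieves $\log_2(1+T)$. With $\phi_{v_i}=1-i/(N+1)$, (21) gives $C_L\le\log_2(1+T/(N+1))$. The difference tends to $\log_2(N+1)$ as $T\to\infty$. Together with (18), this proves (1) for chains. For $N=1$, it shows that the one-bit gap of Section III is optimal.

## V. Unbounded Gap: All Other Networks

We first show that a graph that is not a chain contains one of two subgraphs.

- A *fork* consists of two paths from a node $u$ to a node $v$ with at least four edges in total, a path from $s$ to $u$, and a path from $v$ to $d$. The four paths are simple and meet only at $u$ and $v$. We allow $u=s$ and $v=d$.
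- A *back edge* is an edge $v\to u$ together with a simple path from $s$ to $d$ that visits $u$ before $v$.

Suppose that neither is present, and let $P=(v_0,\dots,v_L)$ be a longest simple path from $s$ to $d$. A *detour* from $v_i$ to $v_j$ is a simple path that is not an edge of $P$ and has no interior node on $P$. We call it forward if $i<j$ and backward if $i>j$.

A forward detour with $\ell$ edges has $\ell\le j-i$, because $P$ is longest. It also has $\ell+j-i\le3$, because there is no fork. Hence it is a single edge $v_i\to v_{i+2}$. Two such edges with consecutive indices would give the fork with branches $v_i\to v_{i+1}\to v_{i+3}$ and $v_i\to v_{i+2}\to v_{i+3}$. So $P$ and its forward detours form a chain.

Every simple path from $s$ to $d$ is a sequence of detours and edges of $P$. Suppose that one such path uses a backward detour, and that its first backward detour ends at $v_j$. The path skipped $v_j$ earlier, so it used the edge $v_{j-1}\to v_{j+1}$. It must later pass again from $\{v_0,\dots,v_j\}$ to $\{v_{j+1},\dots,v_L\}$. Since the edge $v_j\to v_{j+2}$ is absent, it visits $v_{j+1}$ a second time, which is a contradiction.

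All simple paths from $s$ to $d$ therefore stay on the nodes of $P$, so $P$ contains every node. As there is no back edge, the graph is a chain.

We now treat the two subgraphs. In each case, $T>1$, the gains in the subgraph are positive, and all other gains are zero.

### A. The case of a fork

Let the two branches have $\ell_1\le\ell_2$ edges, and let $e_1$ be the first edge of branch 1. If $\ell_1\ge2$, let $e_2$ be the last edge of branch 2. If $\ell_1=1$, then $\ell_2\ge3$, and we let $e_2$ be the second edge of branch 2. We give $e_1$ and $e_2$ the SNR $T$ and call them weak. The other edges of the fork are strong, with SNR $(1+T)^2$. One weak and one strong edge leave $u$, and one of each enters $v$.

Set $\phi=1$ on the path from $s$ to $u$ and on branch 2 up to the tail of $e_2$, and set $\phi=0$ elsewhere. Only $e_1$ and $e_2$ contribute to (21), and they have different heads. Hence

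$$C_L\le\log_2(1+2T).\tag{22}$$

On the other hand, DF carries one message along each branch. Node $u$ superimposes Gaussian codewords for messages 1 and 2 with powers $1-1/T$ and $1/T$.

- Over $e_1$, message 1 is decoded with message 2 treated as noise, at SNR $(T-1)/2$.
- The first relay of branch 2 decodes message 1 at no smaller SNR and subtracts it. It then decodes message 2 at SNR $(1+T)^2/T$.
- Node $v$ first decodes the signal on its strong edge, at SNR at least $1+T$. It subtracts this signal before decoding the one on its weak edge.

Each message can thus have any rate below $\log_2\frac{1+T}2$, and the strong edges before $u$ and after $v$ can carry both. Hence

$$C\ge2\log_2(1+T)-2.\tag{23}$$

### B. The case of a back edge

We give the path edges the SNR $T$ and the edge $v\to u$ the SNR $2T^3$. Under DF, node $v$ sends a message that $u$ has already decoded, so $u$ can subtract it. Hence

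$$C\ge\log_2(1+T).\tag{24}$$

For linear relays, let $u^-$ be the predecessor of $u$ on the path and $v^+$ the successor of $v$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $D_v$ whose singular values exceed $1/T$, and let $\rho$ be its rank. We use two noise patterns in (20).

In the first, $\mathbf z_{v^+}=-\sqrt T\mathbf x_v^0$ and all other noises vanish. Then $\mathbf y_{v^+}=0$, so $\mathbf y_d=0$. Since $\|(I-\Pi)D_v\|\le1/T$,

$$\Phi(\mathbf x_s)\le T\|\Pi\mathbf x_v^0\|^2+T^{-1}\|\mathbf y_v^0\|^2.\tag{25}$$

For the second, let $\mathbf q=\sqrt T\mathbf x^0_{u^-}$. By the definition of $\Pi$, there is a vector $\mathbf z_v$ with

$$D_v\mathbf z_v=-\frac{\Pi\mathbf q}{\sqrt{2T^3}},\qquad\|\mathbf z_v\|^2\le\frac{\|\mathbf q\|^2}{2T}.$$

We also set $\mathbf z_u=-(I-\Pi)\mathbf q$ and $\mathbf z_{v^+}=-\sqrt T D_v\mathbf z_v$, and let all other noises vanish. The network equations are then solved by $\mathbf y_u=0$, zero signals strictly between $u$ and $v$, $\mathbf x_v=D_v\mathbf z_v$, and zero signals from $v^+$ onward. Since $\|\mathbf z_{v^+}\|^2\le\|\mathbf q\|^2/(2T^2)$,

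$$\Phi(\mathbf x_s)\le\|(I-\Pi)\mathbf q\|^2+T^{-1}\|\mathbf q\|^2.\tag{26}$$

The right sides of (25) and (26) are each a sum of two nonnegative quadratic forms in $\mathbf x_s$. In both, the first form has expectation at most $nT$ and the second at most $n$. The first forms have ranks at most $\rho$ and $n-\rho$, respectively. Choosing the smaller, we obtain $J\preceq J_1+J_2$ for positive semidefinite matrices with

$$\operatorname{rank}J_1\le n/2,\qquad\operatorname{tr}J_1\le nT,\qquad\operatorname{tr}J_2\le n.$$

Therefore $\det(I+J)\le\det(I+J_1)\det(I+J_2)\le(1+2T)^{n/2}\,2^n$, and (19) gives

$$C_L\le\tfrac12\log_2(1+2T)+1.\tag{27}$$

In both cases, (22)–(24) and (27) show that $C-C_L\to\infty$ and $\limsup C_L/C\le1/2$ as $T\to\infty$. This completes the proof of (1).

## References

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

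[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[3] W. Chang, S.-Y. Chung, and Y. H. Lee, "Gaussian relay channel capacity to within a fixed number of bits," arXiv:1011.5065, 2010.

[4] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[5] C. Kim, Y. Sung, and Y. H. Lee, "A joint time-invariant filtering approach to the linear Gaussian relay problem," arXiv:1108.1645, 2011.

[6] Y. Sung and C. Kim, "The capacity for the linear time-invariant Gaussian relay channel," arXiv:1109.5426, 2011.

[7] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495, 2024.

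[8] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

[9] C. Nazaroglu, A. Özgür, and C. Fragouli, "Wireless network simplification: The Gaussian N-relay diamond network," arXiv:1103.2046, 2011.

[10] L. Zhou and W. Yu, "Capacity of the Gaussian relay channel with correlated noises to within a constant gap," arXiv:1110.4999, 2011.

[11] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, no. 3, 1988.

[12] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[13] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Trans. Inf. Theory*, vol. 13, no. 3, 1967.
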